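# CONDITIONAL DIFFUSION WITHOUT A LIMITING KERNEL: A SHORT PROOF OF THE FINITE-TRAINING SAMPLING GUARANTEE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem gives conditional total-variation error $\widetilde O(\varepsilon)$ for a diffusion sampler whose deep ReLU denoiser is trained in every layer by finitely many gradient steps. The sample size is $\widetilde O(\varepsilon^{-[2+(D+1)/\bar k]})$, where $D$ is the joint dimension and $\bar k$ the effective smoothness. The known proof passes through the infinite-width neural tangent kernel, its spherical spectrum, and two comparisons of training trajectories. We prove the full theorem without these objects. One product formula for Gaussian layers shows that the tangent features of the finite network have small effective dimension and contain an explicit approximant of the denoiser. One linear recursion then controls training. The only outside tools are standard concentration inequalities, elementary Fourier analysis, and the Gaussian log-Sobolev inequality. The argument also lowers the power of the training horizon in the sufficient width from $13$ to $7$.

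## 1 INTRODUCTION

A conditional diffusion model removes noise step by step, using a denoiser that depends on an observed covariate (Ho et al., 2020). Its statistical theory usually takes this denoiser to be an empirical risk minimizer (Fu et al., 2024). Anonymous (2026), called the *source paper* below, instead proves a sampling guarantee for the network that gradient descent actually returns.

That proof follows the route of Zhou et al. (2026). It compares neural training with training under the initial tangent kernel, and then with training under the limiting neural tangent kernel (NTK). This requires estimates uniform over all inputs, together with a description of the limiting kernel's function space. We ask:

*Can the guarantee be read directly from the finite network?*

**Our answer.** It can. Theorem 1 has the assumptions, algorithm, sample size, training horizon, and conclusion of the source paper's Theorem 1, under a weaker width condition. No result of the source paper or of the NTK literature is used in its proof.

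**Technical approach.** A backpropagated vector is a product of Gaussian matrices and diagonal gates. The inner product of two such vectors is close to a product of gate overlaps, and this remains true if we choose the gates ourselves (Lemma F.1). The true gates at two nearby inputs give the capacity bound. Opening all upper gates and writing chosen coefficients into the first layer gives the approximant.

**Contributions.**

1. **A direct analysis of deep tangent features.** A single lemma supplies their norm, capacity, and approximation power at finite width.
2. **Fewer proof components.** Table 1 lists what is removed and what replaces it.
3. **A smaller sufficient width.** The factor $(1+h)^{13}$, where $h$ is the training horizon, becomes $(1+h)^7$.

Table 1: Ingredients of the two proofs.

| Task | Source paper | This paper |
|---|---|---|
| Approximation | Endpoint expansions, NTK spectrum, Sobolev identification, spherical heat smoothing | Fourier inversion and one column of the first layer |
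| Capacity | Spherical-harmonic tail bound | A net of inputs |
| Random network | Activation-pattern counting, union over sparse supports, uniform NTK concentration | Estimates at fixed inputs, then Markov's inequality |
| Training | Movement bootstrap and two trajectory comparisons | One recursion in parameter space |
| Sampling | Imported path-space theorem | A proved one-step KL bound |

## 2 Problem Setup: Deep Conditional Denoising

We use the model and algorithm of the source paper. Throughout, $|\cdot|$ is the Euclidean norm, which for parameters is the Frobenius norm.

**Data and forward diffusion.** The data are $N$ independent copies of $(X_0,Y)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$, and $D=d_x+d_y$. The forward process is $dX_t=-X_t\,dt+\sqrt2\,dB_t$, with independent Brownian noise. Put $\alpha_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$, and let $p_t(\cdot\mid y)$ be the density of $X_t$ given $Y=y$. The denoiser $f^\star(x,y,t)=\mathbb E[X_0\mid X_t=x,Y=y]$ determines the score through Tweedie's formula,
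$$\nabla_x\log p_t(x\mid y)=(\alpha_tf^\star(x,y,t)-x)/\sigma_t^2 .$$

**Training times.** Fix $t_0>0$ and a grid $t_0<\dots<t_M=T$, with $T\ge1$ and steps $\Delta_j=t_{j+1}-t_j$. The grid is *admissible* if $\Delta_j\le\kappa_{\rm grid}\min\{1,t_j\}$, where $\kappa_{\rm grid}\le 1$ and $\kappa_{\rm grid}=\widetilde O(1/M)$. Draw an independent index $J$ and form the augmented input $U$:
$$\mathbb P(J=j)=\frac{\Delta_j\,\alpha_{t_{j+1}}^2}{\mathcal W\,\sigma_{t_{j+1}}^4},\qquad U=(X_{t_{J+1}},Y,t_{J+1})\in\mathbb R^{D+1}. \tag{1}$$
Here $\mathcal W$ is the normalizing constant. Each data pair is augmented once, which gives independent inputs $U_1,\dots,U_N$.

**Labels and network inputs.** For scales $B,\rho\ge1$ and a coordinate $q\le d_x$, put
$$Z=B^{-1}\operatorname{clip}(X_{0,q},[-B,B]),\qquad \psi(u)=\frac{(u/\rho,1)}{\sqrt{1+|u/\rho|^2}},\qquad v_i=\psi(U_i).$$
The inputs $v_i$ are unit vectors in dimension $d_0=D+2$, and the labels $Z_i$ lie in $[-1,1]$.

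**Network and initialization.** Each coordinate has its own network of depth $L=H+1$, with $d_L=1$ and
$$d_H=m,\qquad 1\le d_l/d_{l+1}\le\kappa\quad(1\le l<H). \tag{2}$$
With $c_l=\sqrt{2/d_l}$ and $\theta=(W_1,\dots,W_L)$, the network is
$$a_0=v,\qquad a_l=c_l\,(W_la_{l-1})_+\quad(1\le l\le H),\qquad F_\theta(v)=W_La_H .$$
The initial parameter $\theta_0$ has independent $N(0,1)$ entries and is independent of the data. The centered network is $F^c_\theta=F_\theta-F_{\theta_0}$. Gradients are taken in $\theta$, with ReLU derivative $0$ at $0$.

**Gradient descent.** All layers are updated for $R$ steps by
$$\theta_{j+1}=\theta_j-\frac\eta N\sum_{i=1}^N\big(F^c_{\theta_j}(v_i)-Z_i\big)\nabla F_{\theta_j}(v_i). \tag{3}$$
The learned denoiser has coordinates $\widehat f_q=B\,F^c_{\theta_R}\circ\psi$.

**Conditional sampling.** Put $\widehat s(x,t,y)=(\alpha_t\widehat f(x,y,t)-x)/\sigma_t^2$. Start from $\widehat X_M\sim N(0,I)$ and, for $j=M-1,\dots,0$, draw
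$$\widehat X_j\sim N\Big(e^{\Delta_j}\widehat X_{j+1}+2(e^{\Delta_j}-1)\,\widehat s(\widehat X_{j+1},t_{j+1},y),\ (e^{2\Delta_j}-1)I\Big). \tag{4}$$
The law of $\widehat X_0$ is $\widehat p_{t_0}(\cdot\mid y)$.

## 3 Assumptions

Both assumptions are those of the source paper. Let $(\mu_y)_{y\in\mathbb R^{d_y}}$ be a version of the law of $X_0$ given $Y=y$.

**Assumption 3.1 (Exponential tails).** *For some $\lambda_X,\lambda_Y>0$, both $\mathbb Ee^{\lambda_Y|Y|}$ and $M_X=\sup_y\int e^{\lambda_X|z|}\mu_y(dz)$ are finite.*

**Assumption 3.2 (Regularity of integer order $k\ge1$).** *The map $y\mapsto\mu_y$ is $C^k$ in the norm $\int(1+|z|)\,|\mu|(dz)$. For $1\le|\alpha|\le k$ and all $y$, one has $\partial_y^\alpha\mu_y=S_\alpha(\cdot,y)\mu_y$, where*
$$|S_\alpha(z,y)|\le C_\alpha(1+|y|)^{a_\alpha}(1+|z|)^{b_\alpha}\qquad\text{for $\mu_y$-almost every }z.$$

**Constants.** The letters $C,c$ denote positive constants that depend only on $d_x,d_y,L,k,t_0$ and the constants in these assumptions. The letter $K$ denotes constants that depend only on $L$ and $\kappa$. Their values may change from line to line. Tildes hide powers of $\log(N/\delta)$ and $\log(1/\varepsilon)$.

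## 4 Main Results

Define
$$s=\frac{D+2}2,\quad \gamma=\frac{D+1}{D+2},\quad \bar k=\min\{k,s\},\quad b=\frac{\bar k}s,\quad \ell=\frac1{b+\gamma},\quad r=b\ell .$$
Then $1/2<\ell<1$ and $r+\gamma\ell=1$.

We keep the source paper's schedule. Take $B,\rho=\Theta(\log(N/\delta)+T)$ with sufficiently large constants, and let $\mathcal L_N=\log(CNd_x/\delta)$. Let $A\ge1$ and $\varepsilon_N\in(0,1]$ be deterministic, with $A=\widetilde O(1)$ and $\varepsilon_N^2=\widetilde\Theta(N^{-r})$. For a sufficiently large constant $C_0$, set
$$\lambda_N=\max\Big\{\Big(\frac{\mathcal L_N}{NA^2}\Big)^{\ell},\ \frac{C_0\mathcal L_N}N\Big\},\qquad R=\lceil(\eta\lambda_N)^{-1}\rceil,\qquad h=\eta R. \tag{5}$$
The width condition, with $K$ sufficiently large, is
$$m\ge K\nu_m^3(1+h)^7\varepsilon_N^{-6},\qquad \nu_m=1+d_0H\log(e\kappa m)+\log(64Hd_x/\delta). \tag{6}$$

**Theorem 1 (Conditional sampling after finite training).** *Let Assumptions 3.1 and 3.2 hold. Fix $L\ge2$ and $t_0>0$, and let $0<\eta\le1/(4L)$. For all sufficiently small $\varepsilon>0$ and all $0<\delta<1/2$, there is a deterministic threshold*
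$$N_{\rm cal}=\widetilde O(\varepsilon^{-2/r})=\widetilde O\big(\varepsilon^{-[2+(D+1)/\bar k]}\big)$$
*with the following property. Take $N\ge N_{\rm cal}$, a terminal time with $\log(1/\varepsilon)\le T=O(\log(1/\varepsilon))$, and an admissible grid with $M=\widetilde\Theta(\varepsilon^{-2})$. Use the schedule (5) and any widths satisfying (2) and (6). Then, with probability at least $1-C\delta$ over the data, augmentation, and initialization,*
$$\mathbb E_Y\,\mathrm{TV}\big(p_{t_0}(\cdot\mid Y),\widehat p_{t_0}(\cdot\mid Y)\big)\le\widetilde O(\varepsilon),$$
*where $Y$ is a fresh condition. Moreover $R=\widetilde O(\eta^{-1}N^\ell)$, and for fixed $\kappa$ condition (6) is met by a width $m=\widetilde O(N^{7\ell+3r})$.*

This contains Theorem 1 of the source paper. There $L\ge3$, $A$ is a polylogarithmic norm envelope, and the tolerance is given by
$$\varepsilon_N^2=\min\big\{1,\ c\,[A^{2\gamma\ell}(\mathcal L_N/N)^r+A^2(\mathcal L_N/N)^b+\bar\tau_N]\big\},$$
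with a tail bound $\bar\tau_N=O(e^{-c(\rho-T)})$. This is $\widetilde\Theta(N^{-r})$ because $b>r$. The source paper's width condition (59) is (6) with exponent $13$ in place of $7$, and leads to $m=\widetilde O(N^{13\ell+3r})$.

Like that theorem, ours keeps $t_0$ fixed. We do not revisit the source paper's separate corollary for $t_0\to0$ or its optional curvature results.

## 5 Proof Overview: From Tangent Features to Conditional Sampling

### 5.1 From sampling error to regression error

Lemma C.1 bounds the averaged KL error of the sampler by
$$C\big(e^{-2T}+\kappa_{\rm grid}T+\mathbb E|\widehat f(U)-f^\star(U)|^2\big).$$
It remains to solve a scalar regression problem for each coordinate. Fix a coordinate and write
$$f(u)=\mathbb E[Z\mid U=u],\qquad \lambda=\frac1h,\qquad \nu=d_0+\log\frac{Nd_1}\delta,\qquad q_\star=\sqrt\nu\Big(\frac hm\Big)^{1/6}.$$

**Proposition 5.1 (Risk of the trained network).** *Let Assumptions 3.1 and 3.2 and condition (2) hold, with $0<\eta\le1/(4L)$ and $0<\delta<1/2$. Suppose that, for sufficiently large constants $C_1$ and $K_0=K_0(L,\kappa)$,*
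$$\mathbb P(|U|>\rho)\le\frac\delta{N^2},\qquad 1\le h=\eta R\le\frac N{C_1\log(N/\delta)},\qquad \omega:=K_0hq_\star\le1. \tag{7}$$
*Then, with probability at least $1-C\delta$,*
$$\mathbb E_U\big|F^c_{\theta_R}(\psi(U))-f(U)\big|^2\le C\Big(\rho^C\lambda^b+\frac{\log(1/\delta)}{N\lambda^\gamma}+\omega^2\Big). \tag{8}$$

### 5.2 Learning with the finite network's own features

Let $\Phi(v)=\nabla F_{\theta_0}(v)$. Each term of (8) comes from one property of $\Phi$.

**Approximation.** A smoothed target is an average of half-space indicators with coefficients $\varphi$ (Lemma E.1). An explicit vector $\vartheta_\varphi$, supported on one column of $W_1$, reproduces this average as $\langle\Phi(v),\vartheta_\varphi\rangle$ up to a small error (Lemma F.2).

**Capacity.** Up to a small error, $|\Phi(v)-\Phi(v')|^2\le C|v-v'|$ (Lemma F.2). A net of mesh $\lambda^{1-\gamma}$ then bounds the effective dimension by $C\lambda^{-\gamma}$ (Lemma E.2).

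**Linearization.** Within distance $2\sqrt h$ of $\theta_0$, the gradient stays within $Kq_\star$ of $\Phi$ (Lemma F.3). Training is therefore a perturbed least-squares recursion (Lemma F.4).

### 5.3 Passing to fresh inputs

We prove these properties only for a fixed input. A union bound covers the training sample. Markov's inequality shows that the exceptional fresh inputs have mass at most $1/m$, and on that set a crude bound suffices.

## 6 Conclusion

The finite-training sampling guarantee follows from three pointwise properties of the initial tangent features. Neither the infinite-width kernel nor its spectrum is needed, and the direct argument asks for less width.

## APPENDIX CONTENTS AND OVERVIEW

Section A credits earlier work. Section B deduces Proposition 5.1 and Theorem 1 from eight lemmas. These are proved in Section C (sampling), Section D (regularity), Section E (approximation and statistics), and Section F (the network). None of the lemmas uses Section B.

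## A Related Work and Sources of the Arguments

**Finite-training guarantees.** The theorem, algorithm, and schedule are due to Anonymous (2026), whose proof is the only earlier one we know. Han et al. (2024) treat unconditional score estimation with two-layer networks. Gaur et al. (2026) treat conditional diffusion trained by online SGD under an assumed Polyak–Łojasiewicz condition.

**Finite-width features.** For shallow networks, Nitanda & Suzuki (2021) work with the effective dimension of the finite-width kernel. Zhou et al. (2026) point out that this relies on a sum of independent neurons, which deep networks lack, and introduce the limiting-kernel trajectory for that reason. Lemma F.1 is our way around this obstacle. For true gates, its factorization underlies the NTK recursion (Arora et al., 2019), and the source paper's Theorem F.10 also uses a trace recursion. We concentrate each row's quadratic form separately, so the dependence between a row and its gate needs no correction and the gates can be chosen freely.

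**Approximation and capacity.** Fourier representations by ridge functions go back to Barron (1993) and Candès (1999). Ji et al. (2019) place such coefficients in the bias coordinate of a linearized shallow network. Lemma F.2 carries that construction through any fixed number of layers. It is a finite-width counterpart of one inclusion in the "deep equals shallow" theorem of Bietti & Bach (2020). The square-root modulus of the shallow limiting NTK feature map appears in Bietti & Mairal (2019). Bounding effective dimension by a grid and a Hölder feature map appears in Janz et al. (2026).

**Retained arguments.** The posterior-quotient argument in Lemma D.1 is a shortened form of the source paper's. The count of changed gates in Lemma F.3 follows Allen-Zhu et al. (2019) and the source paper. Spectral filters and regularized covariance comparison are classical (Yao et al., 2007; Caponnetto & De Vito, 2007), and we apply matrix Bernstein as the source paper does.

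**Sampling.** The estimate in Lemma C.1 is not new; see Benton et al. (2024). Its proof is close in spirit to the Fisher-information argument of Conforti et al. (2023) and to the elementary analyses of Reeves & Pfister (2025) and Wainwright (2026).

## B Proofs of the Main Results and Parameter Calibration

Write $\widehat{\mathbb E}$ for the average over the training sample, and put
$$\widehat\Sigma=\widehat{\mathbb E}[\Phi\Phi^\top],\qquad S=\widehat\Sigma+\lambda I,\qquad \vartheta_j=\theta_j-\theta_0,\qquad \mathcal U=\{u=(x,y,t):|u|\le\rho,\ t\ge t_0\}.$$
Only finitely many constants $K$ occur in the proof of Proposition 5.1 and its lemmas, and none depends on $K_0$. We choose $K_0$ larger than all of them. Under (7) we then have
$$Khq_\star\le\omega\le1,\qquad m\ge K_0^6\nu^3h^7. \tag{9}$$

### B.1 Population risk

**Proof of Proposition 5.1.**

*The comparator.* Take $G$ from Lemma D.1 and $\varphi$ from Lemma E.1. Let $\vartheta^\star=\vartheta_\varphi$ be the vector of Lemma F.2. Since $\|\varphi\|_\infty\le Ch$ and $Kh^2\sqrt{\nu/m}\le Khq_\star\le\omega$, both error terms in (17) are at most $C\omega$. Hence, whenever (17) holds at $v=\psi(u)$ with $u\in\mathcal U$,
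$$\lambda|\vartheta^\star|^2+|\langle\Phi(v),\vartheta^\star\rangle-f(u)|^2\le\mathfrak a^2:=C(\rho^C\lambda^b+\omega^2). \tag{10}$$

*Good inputs.* Fix a net $\mathcal N$ of the unit sphere with mesh $\lambda^{1-\gamma}=\lambda^{1/(D+2)}$ and at most $C\lambda^{-\gamma}$ points. Let $\mathcal G$ be the set of unit vectors $v$ at which (16), (17), and (19) hold, where $v'$ is a nearest point of $\mathcal N$ to $v$. This set depends only on $\theta_0$.

By Lemmas F.2 and F.3, each fixed $v$ lies outside $\mathcal G$ with probability at most $Ce^{-2\nu}$. Note that $e^{-\nu}\le\delta/(Nm)$ and that the data are independent of $\theta_0$. A union bound, Fubini's theorem, and Markov's inequality therefore show that, with probability at least $1-C\delta$, the operator bounds (14) hold and
$$v_i\in\mathcal G\text{ and }U_i\in\mathcal U\text{ for all }i,\qquad \mathbb P_U(\psi(U)\notin\mathcal G)\le1/m .$$
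Since $K\sqrt{\nu/m}\le\lambda\le\lambda^{1-\gamma}$, the bounds (16) verify the hypotheses of Lemma E.2, conditionally on $\theta_0$. We also intersect with the event of that lemma.

*The trained parameter.* Split $Z-\langle\Phi,\vartheta^\star\rangle$ into $Z-f$ and $f-\langle\Phi,\vartheta^\star\rangle$. Lemma E.2 handles the first part, and (10) with (21) handles the second. Lemma F.4 then gives
$$|S^{1/2}(\vartheta_R-\vartheta^\star)|^2\le C\Big(\mathfrak a^2+\frac{\log(1/\delta)}{N\lambda^\gamma}\Big),\qquad|\vartheta_R|\le2\sqrt h .$$

*A fresh input.* Let $v=\psi(U)$. There are three cases.

- If $v\in\mathcal G$ and $U\in\mathcal U$, then (19) and (10) give
$$|F^c_{\theta_R}(v)-f(U)|\le\omega+|\langle\Phi(v),\vartheta_R-\vartheta^\star\rangle|+\mathfrak a .$$
By Lemma E.2, the middle term contributes at most $2|S^{1/2}(\vartheta_R-\vartheta^\star)|^2$ in mean square.
- If $v\in\mathcal G$ and $U\notin\mathcal U$, then (16) and (19) give $|F^c_{\theta_R}(v)|\le C\sqrt h$. This case contributes at most $Ch/N^2\le C/N$.
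- If $v\notin\mathcal G$, then (18) gives $|F^c_{\theta_R}(v)|\le K\sqrt h$. This case contributes at most $Kh/m\le\omega^2$.

Adding the three contributions proves (8). □

### B.2 Calibration and the sampling guarantee

**Proof of Theorem 1.** We first check (7). The norm $|U|$ is at most $|X_0|+|Y|+T$ plus the norm of a standard Gaussian vector. Assumption 3.1 and the choice of $\rho$ therefore give $\mathbb P(|U|>\rho)\le Ce^{-c(\rho-T)}\le\delta/N^2$.

Take $N_{\rm cal}$ so large that $N\ge(C_0\mathcal L_N)^2$ for all $N\ge N_{\rm cal}$. Since $\ell>1/2$, this gives $\lambda_N\le N^{-1/4}$, and so
$$N^{1/4}\le\lambda_N^{-1}\le h\le2\lambda_N^{-1}\le 2N/(C_0\mathcal L_N).$$
This is the second condition in (7). By (6) we have $m\ge h^7\ge N$, hence $\nu\le4\nu_m$. Condition (6) with $K\ge64K_0^6$ now gives $\omega\le\varepsilon_N\le1$.

The schedule satisfies $\frac12(NA^2)^{-\ell}\le\lambda\le C_0(\mathcal L_N/N)^\ell$. Since $b\ell=1-\gamma\ell=r$, each term of (8) is $\widetilde O(N^{-r})$. By Jensen's inequality, clipping costs
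$$\mathbb E|Bf(U)-f_q^\star(U)|^2\le\mathbb E\big[|X_0|^2\mathbf 1\{|X_0|>B\}\big]\le Ce^{-cB}\le1/N .$$
A union bound over the $d_x$ coordinates gives $\mathbb E|\widehat f(U)-f^\star(U)|^2=\widetilde O(N^{-r})$ with probability at least $1-C\delta$. This is at most $\varepsilon^2$ for all $N$ beyond a threshold of size $\widetilde O(\varepsilon^{-2/r})$.

Lemma C.1 now bounds the averaged KL divergence by $\widetilde O(\varepsilon^2)$. Pinsker's and Jensen's inequalities give the total-variation bound.

Finally, $h=\widetilde O(N^\ell)$. Put $Q=K(1+h)^7\varepsilon_N^{-6}$, which is $\widetilde O(N^{7\ell+3r})$ for fixed $\kappa$. Since $\nu_m\le C\log(\kappa m/\delta)$, the width $m=\lceil C'Q\log^3(\kappa Q/\delta)\rceil$ satisfies (6) for a large constant $C'$. □

## C Bound for the Sampling Error

We use the Gaussian log-Sobolev inequality (Gross, 1975). If $p$ is a smooth positive density and $\phi$ is the density of $N(\mu,\tau I)$, then
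$$\mathrm{KL}(p\|\phi)\le\frac\tau2\int|\nabla\log(p/\phi)|^2\,p .$$

**Lemma C.1 (Sampler error).** *For every fixed bounded measurable $\widehat f$,*
$$\mathbb E_Y\mathrm{KL}\big(p_{t_0}(\cdot\mid Y)\,\|\,\widehat p_{t_0}(\cdot\mid Y)\big)\le C\big(e^{-2T}+\kappa_{\rm grid}T+\mathbb E|\widehat f(U)-f^\star(U)|^2\big).$$

*Proof.* Condition on $Y=y$ and omit $y$ from the notation. Put $s_j=\nabla\log p_{t_j}(X_{t_j})$, $\widehat s_j=\widehat s(X_{t_j},t_j)$, and $I_j=\mathbb E|s_j|^2$. Differentiating the Gaussian convolutions gives
$$s_j=-\sigma_{t_j}^{-2}\,\mathbb E[X_{t_j}-\alpha_{t_j}X_0\mid X_{t_j}],\qquad \mathbb E[s_j\mid X_{t_{j+1}}]=e^{-\Delta_j}s_{j+1}. \tag{11}$$
In particular, $I_j\le d_x/\sigma_{t_0}^2\le C$.

By data processing and the chain rule, the divergence is at most $\mathrm{KL}(p_T\|N(0,I))+\sum_j\mathcal K_j$. Here $\mathcal K_j$ is the expected divergence of the law of $X_{t_j}$ given $X_{t_{j+1}}$ from the transition (4). By convexity, the first term is at most $\mathbb E\,\mathrm{KL}(N(\alpha_TX_0,\sigma_T^2I)\|N(0,I))\le Ce^{-2T}$.

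Write $\Delta=\Delta_j\le1$ and $\tau=e^{2\Delta}-1\le8\Delta$. Given $X_{t_{j+1}}=x'$, the density of $X_{t_j}$ is proportional to $p_{t_j}(x)\exp(-|x-e^\Delta x'|^2/(2\tau))$. The logarithm of its ratio to the density (4) has gradient
$$\nabla\log p_{t_j}(x)-\beta\,\widehat s(x',t_{j+1}),\qquad \beta=\frac2{1+e^\Delta}\in[e^{-\Delta},1].$$
The log-Sobolev inequality, followed by the orthogonal decomposition from (11), gives
$$\mathcal K_j\le4\Delta\,\mathbb E|s_j-\beta\widehat s_{j+1}|^2\le4\Delta\big(I_j-e^{-2\Delta}I_{j+1}\big)+8\Delta^3I_{j+1}+8\Delta\,\mathbb E|s_{j+1}-\widehat s_{j+1}|^2 .$$
The differences $I_j-e^{-2\Delta_j}I_{j+1}$ are nonnegative by (11). Their sum is at most $I_0+2\sum_j\Delta_jI_{j+1}\le CT$. The first two terms therefore sum to at most $C\kappa_{\rm grid}T$.

After averaging over $Y$, Tweedie's formula and (1) show that the last terms sum to $8\mathcal W\,\mathbb E|\widehat f(U)-f^\star(U)|^2$. Since $\alpha_t^2/\sigma_t^4$ decreases, $\mathcal W\le\int_{t_0}^\infty\alpha_t^2\sigma_t^{-4}dt\le C$. □

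## D Regularity of the Denoising Target

Put $n=D+1$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

**Lemma D.1 (A compactly supported target).** *There is $G\in C^k(\mathbb R^n)$, supported in the ball of radius $2$, such that $|G|\le3$, $\|G\|_{C^k}\le C\rho^C$, and*
$$f(u)=\psi(u)_{d_0}\,G(u/\rho)\qquad\text{for }u\in\mathcal U .$$

*Proof.* View the label as a function $Z(z)\in[-1,1]$ of the clean point $z$. With $e_{x,t}(z)=\exp(-|x-\alpha_tz|^2/(2\sigma_t^2))$, Bayes' formula gives the version
$$f=P/Q,\qquad P=\int Z\,e_{x,t}\,d\mu_y,\qquad Q=\int e_{x,t}\,d\mu_y>0 .$$
For $t>0$, the map $(x,t)\mapsto e_{x,t}$ is smooth in the supremum norm, and $y\mapsto\mu_y$ is $C^k$ in total variation. Hence $P$ and $Q$ are $C^k$.

Let $|u|\le2\rho$ and $t\ge t_0/2$. Jensen's inequality gives $Q\ge e^{-C\rho^2}$. The posterior $\Pi=e_{x,t}\mu_y/Q$ thus satisfies
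$$\Pi(|z|>a)\le M_Xe^{C\rho^2-\lambda_Xa},$$
so each fixed moment of $\Pi$ is at most $C\rho^C$.

By Assumption 3.2, every derivative of $P$ or $Q$ of order at most $k$ is bounded by $C\rho^C\int(1+|z|)^Ce_{x,t}\,d\mu_y$. By the moment bound, this is at most $C\rho^CQ$. The derivatives of $P/Q$ are polynomials in the ratios $\partial^\alpha P/Q$ and $\partial^\alpha Q/Q$, so those of order at most $k$ are bounded by $C\rho^C$.

Choose a smooth $\chi_0:\mathbb R\to[0,1]$ that vanishes on $(-\infty,t_0/2]$ and equals $1$ on $[t_0,\infty)$. For $z\in\mathbb R^n$, set
$$G(z)=\sqrt{1+|z|^2}\;\chi(|z|)\,\chi_0(\rho z_n)\,f(\rho z),$$
read as $0$ where a cutoff vanishes. This function has the stated properties. □

## E Approximation and Population Learning

Conditions (7) are in force in this section and the next.

### E.1 Averages of half-space indicators

**Lemma E.1 (Ridge representation).** *Let $G$ be as in Lemma D.1 and let $w\sim N(0,I_{n+1})$. There is a measurable $\varphi$ with $\|\varphi\|_\infty\le Ch$ such that*
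$$\lambda\,\mathbb E\varphi(w)^2+\sup_{|z|\le1}\big|\mathbb E[\varphi(w)\mathbf 1\{w\cdot(z,1)>0\}]-G(z)\big|^2\le C\rho^C\lambda^b .$$

*Proof.* Note that $2s=n+1$. Put $\Omega=h^{1/(2s)}\ge1$, so that $\Omega^{-2\bar k}=\lambda^b$. Define $G_\Omega$ by its Fourier transform, $\widehat G_\Omega(\xi)=\chi(|\xi|/\Omega)\widehat G(\xi)$. This is the convolution of $G$, at scale $1/\Omega$, with a Schwartz kernel of integral $1$ whose higher moments vanish. Taylor's formula gives
$$\|G_\Omega-G\|_\infty\le C\|G\|_{C^k}\Omega^{-k}\le C\rho^C\Omega^{-\bar k}.$$

Let $e$ be uniform on the unit sphere of $\mathbb R^n$. Fourier inversion in polar coordinates reads
$$G_\Omega(z)=\mathbb E_e\Gamma_e(e\cdot z),\qquad\Gamma_e(\tau)=C_n\int_{\mathbb R}e^{i\tau y}|y|^{n-1}\widehat G_\Omega(ye)\,dy ,$$
with a dimensional constant $C_n$. Each $\Gamma_e$ is real. Since $|\widehat G|\le C$, we have $|\Gamma_e|+|\Gamma_e'|\le C\Omega^{n+1}=Ch$. Plancherel's theorem in $\tau$, followed by a return from polar coordinates, gives
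$$\mathbb E_e\int(\Gamma_e^2+\Gamma_e'^2)\,d\tau=C\int_{\mathbb R^n}(1+|\xi|^2)|\xi|^{n-1}|\widehat G_\Omega|^2d\xi\le C\Omega^{2s-2\bar k}\|G\|_{H^k}^2\le C\rho^C\lambda^{b-1}. \tag{12}$$

Write $w=(w',w_{n+1})$, and set $e=w'/|w'|$ and $\tau=-w_{n+1}/|w'|$. These variables are independent, $e$ is uniform, and $\tau$ has a density $\pi(\tau)\propto(1+\tau^2)^{-(n+1)/2}$. Also, $w\cdot(z,1)>0$ exactly when $\tau<e\cdot z$. Define
$$\varphi(w)=(\chi\Gamma_e)'(\tau)/\pi(\tau).$$
For $|z|\le1$, integration in $\tau$ gives
$$\mathbb E[\varphi(w)\mathbf 1\{\tau<e\cdot z\}]=\mathbb E_e(\chi\Gamma_e)(e\cdot z)=G_\Omega(z).$$
Since $\pi\ge c$ on $[-2,2]$, the bounds on $\|\varphi\|_\infty$ and $\mathbb E\varphi^2$ follow from the supremum bound on $\Gamma_e,\Gamma_e'$ and from (12). □

### E.2 Covariance and noise for fixed features

We use two published inequalities.

*Matrix Bernstein* (Tropp, 2015, Theorem 7.7.1). Let $\Xi_i$ be independent centered symmetric matrices with $\|\Xi_i\|_{\rm op}\le\Lambda$ and $\sum_i\mathbb E\Xi_i^2\preceq V$. For $t\ge\|V\|_{\rm op}^{1/2}+\Lambda/3$,
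$$\mathbb P\Big(\lambda_{\max}\Big(\sum_i\Xi_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}V}{\|V\|_{\rm op}}\exp\Big(-\frac{t^2/2}{\|V\|_{\rm op}+\Lambda t/3}\Big).$$

*Bounded differences* (Vershynin, 2018, Theorem 2.9.1). Suppose a function of independent variables changes by at most $b_i$ when its $i$th argument changes. Then it exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum_ib_i^2)$.

**Lemma E.2 (Statistical bounds).** *Fix a feature map $\Phi$, a set $\mathcal G$ of inputs, and a set $\mathcal N$ of at most $C\lambda^{-\gamma}$ inputs. Suppose that every $v\in\mathcal G$ satisfies*
$$|\Phi(v)|^2\le2L,\qquad\min_{v'\in\mathcal N}|\Phi(v)-\Phi(v')|^2\le C\lambda^{1-\gamma}.$$
*Then, outside an event of probability $2\delta$, the following holds whenever all $v_i$ lie in $\mathcal G$:*
$$\Sigma:=\mathbb E\big[(\mathbf 1_{\mathcal G}\Phi\Phi^\top)(\psi(U))\big]\preceq2S,\qquad\big|S^{-1/2}\widehat{\mathbb E}[(Z-f)\Phi]\big|^2\le\frac{C\log(1/\delta)}{N\lambda^\gamma}. \tag{13}$$

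*Proof.* *Covariance.* Let $y_i=(\Sigma+\lambda I)^{-1/2}\Phi(v_i)\mathbf 1_{\mathcal G}(v_i)$, so that $|y_i|^2\le\Lambda:=2Lh$. The matrix $\Sigma_0=\mathbb Ey_iy_i^\top$ satisfies $\Sigma_0\preceq I$ and $\operatorname{tr}\Sigma_0\le\Lambda$. Put $\Xi_i=\Sigma_0-y_iy_i^\top$. Then $\|\Xi_i\|_{\rm op}\le\Lambda$ and $\mathbb E\Xi_i^2\preceq\Lambda\Sigma_0$.

Apply matrix Bernstein with $t=N/2$ and $V=N\Lambda(\Sigma_0+P)$, where $P$ is any rank-one orthogonal projection. Here $N\Lambda\le\|V\|_{\rm op}\le2N\Lambda$. By (7), the condition on $t$ holds and the failure probability is at most $4(\Lambda+1)e^{-N/(18\Lambda)}\le\delta$. Outside this event, if all $v_i\in\mathcal G$, we have $\Sigma-\widehat\Sigma\preceq(\Sigma+\lambda I)/2$. This implies $\Sigma\preceq2S$.

*Effective dimension.* Let $\Pi$ project onto the span of $\Phi(\mathcal N)$. The matrix $\widehat\Sigma S^{-1}$ is dominated by both $I$ and $\widehat\Sigma/\lambda$. If all $v_i\in\mathcal G$, splitting its trace along $\Pi$ gives
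$$\mathsf{df}:=\operatorname{tr}(\widehat\Sigma S^{-1})\le\operatorname{rank}\Pi+\lambda^{-1}\widehat{\mathbb E}|(I-\Pi)\Phi|^2\le C\lambda^{-\gamma}.$$

*Noise.* Condition on the inputs. The variables $Z_i-f(U_i)$ are independent and centered, with variance at most $1$. The norm in (13) therefore has mean at most $\sqrt{\mathsf{df}/N}$. Changing $Z_i$ changes this norm by at most $b_i=2|S^{-1/2}\Phi(v_i)|/N$, and $\sum_ib_i^2=4\,\mathsf{df}/N$. The bounded differences inequality completes the proof. □

## F Finite Neural Training

### F.1 Notation and elementary probability tools

Put $\epsilon_m=\sqrt{\nu/m}$. By (9), $\epsilon_m\le\min\{q_\star,m^{-1/3}\}$, and $K\epsilon_m$ is as small as we wish. Write $x\approx y$ for $|x-y|\le K\epsilon_m$. Unless marked otherwise, weights are those of $\theta_0$. Call an event *likely* if it fails with probability at most $Ce^{-2\nu}$.

Each of the following standard bounds fails with probability at most $2e^{-t}$, for an absolute constant $C$ (Vershynin, 2018, Corollary 2.8.3 and Theorems 4.4.5 and 6.2.1).

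- The average of $d\ge t$ i.i.d. variables of sub-exponential norm at most $\sigma$ is within $C\sigma\sqrt{t/d}$ of its mean.
- A standard Gaussian $d\times d'$ matrix has operator norm at most $C(\sqrt d+\sqrt{d'}+\sqrt t)$.
- For a standard Gaussian vector $w$ and a fixed square matrix $A$, one has $|w^\top Aw-\operatorname{tr}A|\le C(\|A\|_F\sqrt t+\|A\|_{\rm op}t)$.

We always take $t=3\nu$. Since $d_1\le e^\nu$, the intersection of $Cd_1$ such events is likely. All $d_l$ are at most $Km$, so in particular it is likely that
$$\|W_l\|_{\rm op}\le K\sqrt m\qquad(1\le l\le L). \tag{14}$$

### F.2 A product formula for masked backward vectors

A *mask* is a sequence $E=(E_1,\dots,E_H)$ of diagonal matrices with entries in $[-1,1]$, in which $E_l$ has size $d_l$ and is a function of $W_1,\dots,W_l$. Define backward vectors by
$$g_L[E]=1,\qquad g_l[E]=c_lE_lW_{l+1}^\top\,g_{l+1}[E]\quad(1\le l\le H).$$
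At a fixed input $v$, the gates $D_l=\operatorname{diag}\mathbf 1\{W_la_{l-1}>0\}$ form a mask, whose backward vectors we denote by $g_l$. Backpropagation gives
$$\Phi(v)=\big(g_1a_0^\top,\ \dots,\ g_La_{L-1}^\top\big). \tag{15}$$

**Lemma F.1 (Product formula).** *For any two masks $E,E'$ and any $l\le H$, it is likely that*
$$\langle g_l[E],g_l[E']\rangle\approx\prod_{j=l}^H\frac{2\operatorname{tr}(E_jE_j')}{d_j}.$$

*Proof.* Define
$$A_l=c_l^2E_lE_l',\qquad A_j=c_j^2E_jW_jA_{j-1}W_j^\top E_j'\quad(l<j\le H).$$
The inner product equals $W_LA_HW_L^\top$. Under (14) we have $\|A_j\|_{\rm op}\le K/m$, and hence $\|A_j\|_F\le K/\sqrt m$.

The matrix $A_{j-1}$ is independent of $W_j$. By the quadratic-form bound, it is therefore likely that *every* row $w_{j,i}$ of $W_j$ satisfies
$$w_{j,i}^\top A_{j-1}w_{j,i}\approx\operatorname{tr}A_{j-1}\qquad(l<j\le L).$$
On this event, however the masks depend on these rows,
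$$\operatorname{tr}A_j=\frac2{d_j}\sum_i(E_jE_j')_{ii}\;w_{j,i}^\top A_{j-1}w_{j,i}\approx\frac{2\operatorname{tr}(E_jE_j')}{d_j}\operatorname{tr}A_{j-1}\qquad(l<j\le H).$$
The case $j=L$ gives $W_LA_HW_L^\top\approx\operatorname{tr}A_H$. Each factor has absolute value at most $2$, so iteration proves the claim. □

### F.3 Norm, continuity, and approximation power of the features

For a bounded measurable $\varphi:\mathbb R^{d_0}\to\mathbb R$, put
$$E^\varphi=\big(\operatorname{diag}(\varphi(w_{1,i}))_{i\le d_1},\ I,\dots,I\big).$$
Let $\vartheta_\varphi$ be the parameter vector whose $W_1$-block has last column $\frac12g_1[E^\varphi]$ and whose other entries are zero. It does not depend on any input.

**Lemma F.2 (Features at fixed inputs).** *Fix $\varphi$ and unit vectors $v,v'$, and let $w\sim N(0,I_{d_0})$. It is likely that*
$$|\Phi(v)|^2\le2L,\qquad|\Phi(v)-\Phi(v')|^2\le C|v-v'|+K\epsilon_m, \tag{16}$$
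*and that*
$$\begin{gathered}|\vartheta_\varphi|^2\le C\,\mathbb E\varphi(w)^2+K\|\varphi\|_\infty^2\epsilon_m,\\ \big|\langle\Phi(v),\vartheta_\varphi\rangle-v_{d_0}\mathbb E[\varphi(w)\mathbf 1\{w\cdot v>0\}]\big|\le K\|\varphi\|_\infty\epsilon_m .\end{gathered} \tag{17}$$

*Proof.* Primes refer to the input $v'$. Let $\phi_l$ be the angle between $a_{l-1}$ and $a'_{l-1}$.

*Forward pass.* Condition on the layers below $l$ and average over the independent rows of $W_l$. By induction on $l$, it is likely that, for all $l\le H$,
$$|a_l|^2\approx1,\qquad\frac{2\operatorname{tr}D_l}{d_l}\approx1,\qquad\frac{2\operatorname{tr}(D_lD_l')}{d_l}\approx1-\frac{\phi_l}\pi,$$
that the first two relations also hold at $v'$, and that
$$|a_l-a_l'|\le c_l|W_l(a_{l-1}-a_{l-1}')|\le2|a_{l-1}-a_{l-1}'|.$$
Here we used $2\mathbb E(w\cdot a)_+^2=|a|^2$, and the fact that two half-spaces whose normals make an angle $\phi$ meet in Gaussian measure $(\pi-\phi)/(2\pi)$. It follows that $|a_l-a_l'|\le C|v-v'|$. Since the norms are close to $1$, also $\phi_l\le C|v-v'|$.

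*True gates.* Lemma F.1 gives $|g_l|^2\approx1$, $|g_l'|^2\approx1$, and
$$\langle g_l,g_l'\rangle\approx\prod_{j=l}^H(1-\phi_j/\pi)\ge1-C|v-v'| .$$
Hence $|g_l-g_l'|^2\le C|v-v'|+K\epsilon_m$. Substitution in (15) gives $|\Phi(v)|^2\approx L$ and both bounds in (16).

*Chosen gates.* By linearity in $\varphi$ we may assume $\|\varphi\|_\infty=1$, so that $E^\varphi$ is a mask. Apply Lemma F.1 and then average over the rows of $W_1$. It is likely that
$$|\vartheta_\varphi|^2\approx\frac{2^{H-2}}{d_1}\sum_i\varphi(w_{1,i})^2\approx2^{H-2}\,\mathbb E\varphi(w)^2$$
and
$$\begin{aligned}\tfrac12\langle g_1,g_1[E^\varphi]\rangle&\approx\Big(\frac1{d_1}\sum_i\varphi(w_{1,i})\mathbf 1\{w_{1,i}\cdot v>0\}\Big)\prod_{j=2}^H\frac{2\operatorname{tr}D_j}{d_j}\\&\approx\mathbb E[\varphi(w)\mathbf 1\{w\cdot v>0\}].\end{aligned}$$
By (15), $\langle\Phi(v),\vartheta_\varphi\rangle$ is $v_{d_0}$ times the left side. This proves (17). □

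### F.4 Linearization at a fixed input

**Lemma F.3 (Local linearity).** *Let $\mathcal B=\{\theta:|\theta-\theta_0|\le2\sqrt h\}$. Under (14),*
$$|F_\theta^c(v)|\le K\sqrt h\qquad\text{for all }\theta\in\mathcal B\text{ and all unit }v. \tag{18}$$
*For each fixed unit $v$, it is likely that all $\theta\in\mathcal B$ satisfy*
$$|\nabla F_\theta(v)-\Phi(v)|\le Kq_\star,\qquad|F^c_\theta(v)-\langle\Phi(v),\theta-\theta_0\rangle|\le Kq_\star\sqrt h . \tag{19}$$

*Proof.* Tildes refer to $\theta\in\mathcal B$. Since $h\le m$, the bounds (14) persist on $\mathcal B$ with a larger $K$. Thus all forward and backward vectors have norm at most $K$. ReLU is $1$-Lipschitz, so induction on $l$ gives
$$|\widetilde a_{l-1}-a_{l-1}|\le K\sqrt{h/m},\qquad|\widetilde W_l\widetilde a_{l-1}-W_la_{l-1}|\le K\sqrt h\qquad(1\le l\le L). \tag{20}$$
The case $l=L$ is (18).

Now fix $v$ and put $\tau=(h/m)^{1/3}\ge\epsilon_m$. Write $g_l=D_l\beta_l$, where $\beta_l=c_lW_{l+1}^\top g_{l+1}$. The following two events concern only $\theta_0$, and both are likely for all $l\le H$.

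1. At most $Km\tau$ coordinates of $W_la_{l-1}$ lie in $[-\tau,\tau]$. Indeed, given the lower layers, these coordinates are independent Gaussians of variance $|a_{l-1}|^2\approx1$.
2. $\|\beta_l\|_\infty\le K\epsilon_m$. Indeed, $\beta_l$ is the image of the Gaussian vector $W_L^\top$ under a matrix independent of $W_L$, whose norm is at most $K/\sqrt m$ under (14).

A gate can change only if its preactivation started in $[-\tau,\tau]$ or moved by more than $\tau$. By (20), at most $Km\tau+Kh/\tau^2\le Km\tau$ gates change in each layer. Therefore
$$|(\widetilde D_l-D_l)\beta_l|\le K\sqrt{m\tau}\,\epsilon_m=Kq_\star .$$
Since $\widetilde g_l-g_l=(\widetilde D_l-D_l)\beta_l+\widetilde D_l(\widetilde\beta_l-\beta_l)$, we obtain
$$|\widetilde g_l-g_l|\le Kq_\star+K\sqrt{h/m}+K|\widetilde g_{l+1}-g_{l+1}| .$$
Here $\sqrt{h/m}\le q_\star$ and $\widetilde g_L=g_L$, so $|\widetilde g_l-g_l|\le Kq_\star$ for every $l$. Together with (15) and (20), this gives the first bound in (19).

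Along the segment from $\theta_0$ to $\theta$, all preactivations are continuous and piecewise polynomial. The gates are therefore constant on each of finitely many intervals, on which the chain rule holds. Integrating the first bound along the segment gives the second. □

### F.5 One recursion for the training trajectory

For any numbers $y_1,\dots,y_N$, Cauchy–Schwarz gives $|\langle\widehat{\mathbb E}[y\Phi],\vartheta\rangle|\le\max_i|y_i|\cdot|\widehat\Sigma^{1/2}\vartheta|$ for all $\vartheta$. Equivalently,
$$\widehat{\mathbb E}[y\Phi]=\widehat\Sigma^{1/2}z\quad\text{for some $z$ with }|z|\le\max_i|y_i| . \tag{21}$$

**Lemma F.4 (Training).** *Suppose that $|\Phi(v_i)|^2\le2L$ and that (19) holds at every training input. Then $|\vartheta_j|\le2\sqrt h$ for all $j\le R$. Moreover, for every vector $\vartheta^\star$,*
$$|S^{1/2}(\vartheta_R-\vartheta^\star)|\le\sqrt{2\lambda}\,|\vartheta^\star|+2|S^{-1/2}\zeta|+\omega,\qquad\zeta=\widehat{\mathbb E}\big[(Z-\langle\Phi,\vartheta^\star\rangle)\Phi\big].$$

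*Proof.* The step size gives $0\preceq\eta\widehat\Sigma\preceq I$. Write the update (3) as
$$\vartheta_{j+1}=(I-\eta\widehat\Sigma)\vartheta_j+\eta\,\widehat{\mathbb E}[Z\Phi]-\eta\xi_j,$$
where
$$\xi_j=\widehat{\mathbb E}\big[(F^c_{\theta_j}-\langle\Phi,\vartheta_j\rangle)\nabla F_{\theta_j}+(\langle\Phi,\vartheta_j\rangle-Z)(\nabla F_{\theta_j}-\Phi)\big].$$
If $|\vartheta_j|\le2\sqrt h$, then (19) gives $|\xi_j|\le Kq_\star\sqrt h$. With $Q_j(x)=\eta\sum_{i<j}(1-\eta x)^i$, the recursion has the solution
$$\vartheta_j=Q_j(\widehat\Sigma)\,\widehat{\mathbb E}[Z\Phi]-\eta\sum_{i<j}(I-\eta\widehat\Sigma)^i\xi_{j-1-i}. \tag{22}$$
For $0\le\eta x\le1$ and $1\le j\le R$, the geometric sum satisfies
$$\eta j(1-\eta x)^{j-1}\le Q_j(x)\le\min\{h,1/x\}\le\frac2{x+\lambda}. \tag{23}$$

*Movement.* By (23), $\sqrt x\,Q_j(x)\le\sqrt h$. By (21), the first term of (22) therefore has norm at most $\sqrt h$. Induction on $j$ and (9) give $|\vartheta_j|\le\sqrt h+Khq_\star\sqrt h\le2\sqrt h$.

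*Error.* Substitute $\widehat{\mathbb E}[Z\Phi]=\widehat\Sigma\vartheta^\star+\zeta$ in (22) to get
$$\vartheta_R-\vartheta^\star=-(I-\eta\widehat\Sigma)^R\vartheta^\star+Q_R(\widehat\Sigma)\zeta-\eta\sum_{i<R}(I-\eta\widehat\Sigma)^i\xi_{R-1-i}.$$
By (23),
$$\|SQ_R(\widehat\Sigma)\|_{\rm op}\le2,\qquad\|S^{1/2}(I-\eta\widehat\Sigma)^i\|_{\rm op}^2\le\frac2{\eta(i+1)}\quad(0\le i<R).$$
Multiply the error identity by $S^{1/2}$. The case $i=R-1$ bounds the first term by $\sqrt{2\lambda}\,|\vartheta^\star|$. The second term is at most $2|S^{-1/2}\zeta|$. The third is at most
$$Kq_\star\sqrt h\,\sum_{i<R}\sqrt{\frac{2\eta}{i+1}}\le Khq_\star\le\omega. \qquad\square$$
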